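\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\last}{last}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{The Primal-Dual method with Self-Made Predictions:\\
Optimal Randomized Facility Leasing and Sum-Radii Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions usually reach an online algorithm from outside. We show that the learning augmented primal-dual method also gives new worst-case bounds when the algorithm makes its own predictions. Combining it with a constant-loss online rounding, we obtain a randomized $O(\log n/\log\log n)$-competitive algorithm for metric facility leasing with $n$ clients, whatever the number of lease types. This is optimal even if leases never expire. A variant of the rounding gives an optimal $O(\log\log n)$ ratio for online sum-radii clustering in general metrics, down from $O(\log n)$. Both algorithms become constant-competitive when they receive correct external advice.
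\end{abstract}

\section{Introduction}

An online algorithm commits to each decision before it sees the rest of the input. We call a randomized algorithm $c$-\textit{competitive} if its expected cost is at most $c\cdot\OPT(\I)$ on every input $\I$ fixed in advance. In online facility location, the algorithm does not know \emph{where} clients will appear, and the best ratio for $n$ clients is $\Theta(\log n/\log\log n)$ \cite{Mey01,Fot08}. In the parking permit problem, it does not know \emph{for how long} they will keep coming. With $K$ permit durations, the best ratio is $\Theta(K)$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones (\cite{Mey05}, see also \cite{CT26,ASV25}). Facility leasing \cite{AG07,NW13} has both difficulties: facilities are rented for one of $K$ durations, and each client connects to a facility rented at its arrival time. Nagarajan and Williamson \cite{NW13} introduced the online version and gave a deterministic $O(K\log n)$-competitive algorithm. Later work gave bounds in terms of the longest duration \cite{KMP12}, and a randomized ratio $O(\log n\log(mK))$ for $m$ sites that does not need a metric \cite{MM19}. These bounds in $n$ and $K$ multiply the costs of the two difficulties, while the known lower bounds are just those of the two special cases. To our knowledge, the randomized competitive ratio has remained open. We determine it, and find that as a function of $n$ leasing is no harder than buying.

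\textbf{The learning augmented Primal-Dual method.} The online Primal-Dual method \cite{AAABN03} reacts to a violated covering constraint by raising each of its variables as $x\leftarrow(1+1/c)x+\pi/c$. Here $c$ is the cost of the variable and $\pi$ is its weight in the uniform distribution. Bamas, Maggiori and Svensson \cite{BMS20} introduced the Primal-Dual Learning Augmented (PDLA) method, in which a prediction chooses $\pi$. An update has bounded cost as long as $\pi$ has bounded total weight, so a wrong prediction does little harm. A variable that always gets weight at least $\varepsilon$ reaches $1$ after $O(c\log(2/\varepsilon))$ updates, so a right prediction saves many updates. Neither fact depends on where the prediction comes from. We take it from the algorithm's own earlier solution, viewed at a coarser distance scale.

\textbf{Preliminary notions.} Our algorithms also accept an optional external prediction $\A$. Following \cite{BMS20}, $S(\A,\I)$ denotes the cost of obeying $\A$, and is defined separately for each problem. An algorithm is $C$-\textit{consistent} and $R$-\textit{robust} if its expected cost is at most $\min\{C\cdot S(\A,\I),\,R\cdot\OPT(\I)\}$. Robustness is thus an ordinary competitive ratio. All hidden constants are absolute, and we do not optimize them. Logarithms are in base $2$, powers of two may have negative exponents, and $B(p,r)$ is the closed ball of radius $r$ around $p$. Bounds are stated for $n\geq16$. The algorithms do not know $n$.

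\paragraph{Our contributions.} We give a randomized algorithm for facility leasing with competitive ratio
\[
O\Big(\min\Big\{\frac{\log n}{\log\log n},\ \log(2mK)\Big\}\Big).
\]
Prices may depend arbitrarily on the site and the duration, and the first bound even holds for arbitrary lease windows. The first bound matches the lower bound for facility location. The second does not grow with the length of the input, and is exponentially smaller in $K$ than what a deterministic algorithm can guarantee. If each client comes with $q$ suggested leases, the same algorithm is $O(\log 2q)$-consistent, which is also optimal.

The algorithm has two parts. The first is a PDLA algorithm that predicts, from the neighbourhood of a client, how much a lease for that client should cost. The second is an online rounding that loses only a constant factor, although fractional leases keep appearing and expiring. We then adapt both parts to online sum-radii clustering. For this problem Fotakis and Koutris \cite{FK14} left the randomized ratio in general metrics between $\Omega(\log\log n)$ and $O(\log n)$. We show that it is $\Theta(\log\log n)$.

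Besides PDLA, we borrow several ideas. The use of widely spaced distance scales comes from facility location \cite{Mey01,Fot08}. The benchmark for $q$ suggestions, and its treatment for fractional solutions, are due to Anand et al.\ \cite{AGKP22}. The repeated thinning in our rounding follows quasi-uniform sampling \cite{Var10,CGKS12}, which Bhore, Gupta and Kumar \cite{BGK26} applied to online hitting set. The first online roundings for facility location are due to Lattanzi, Panigrahi and Svensson \cite{LPS26}, for facilities that never expire. The new ingredients here are the self-made prediction (Lemma~\ref{lem:medium}) and the counting argument that handles expiry (Lemma~\ref{lem:anchors}).

\section{PDLA with self-made predictions}
\label{sec:frac}

\paragraph{The facility leasing problem.} We are given a finite set $V$ of sites in a metric space. A \emph{lease} $\ell$ has a site $v_\ell\in V$, a price $f_\ell\geq0$ and a half-open time window $[\text{start},\text{end})$ during which it is \emph{active}. Clients $j=1,\dots,n$ arrive in order of time, client $j$ at a point $p_j$. In round $j$ the algorithm sees $p_j$ and the nonempty set $\Ls_j$ of currently active leases. It may buy some of these, and must connect $j$ to a lease $\ell\in\Ls_j$ that it owns, paying $\dist(p_j,v_\ell)$. The goal is to minimize the sum of prices and connection costs. Let $d=\max_j|\Ls_j|$. Figure~\ref{fig:lp} shows the linear relaxation.

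The model of \cite{NW13} has $m$ sites and durations $T_1,\dots,T_K$, and a lease may start at any time. As usual \cite{Mey05}, we keep only the windows $[aT_k,(a+1)T_k)$ with $a$ an integer. Any lease is covered by two of these, so the optimum at most doubles. Buying an active lease from this grid is simulated by starting the same type of lease at the current time. Hence that model is the special case $d=mK$, up to a factor of $2$.

A prediction gives each client a nonempty set $\A_j\subseteq\Ls_j$ of at most $q$ leases. We let $S(\A,\I)$ be the least cost of a solution that connects every $j$ to a lease of $\A_j$. When there is no prediction, set $\A_j=\Ls_j$.

\begin{figure}[h]
\centering
\begin{tabular}{|c|c|}
\hline
\textbf{Primal} & \textbf{Dual}\\
\hline
minimize $\sum_\ell f_\ell x_\ell+\sum_{j}\sum_{\ell\in\Ls_j}\dist(p_j,v_\ell)z_{j\ell}$ & maximize $\sum_j y_j$\\
$\sum_{\ell\in\Ls_j}z_{j\ell}\geq1\quad\forall j$ & $\sum_{j:\ell\in\Ls_j}\big(y_j-\dist(p_j,v_\ell)\big)^+\leq f_\ell\quad\forall\ell$\\
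$0\leq z_{j\ell}\leq x_\ell\quad\forall j,\ \ell\in\Ls_j$ & $y_j\geq0\quad\forall j$\\
\hline
\end{tabular}
\caption{Primal Dual formulation of facility leasing.}
\label{fig:lp}
\end{figure}

\paragraph{PDLA for facility leasing.} We split $x_\ell$ into variables $x_{\ell,c}$, one for each power of two $c\geq f_\ell$. We call $c$ the \emph{class} of the variable and set $\cost(x)=\sum_{\ell,c}c\,x_{\ell,c}$. Algorithm~\ref{alg:frac} uses the following notation.
\begin{itemize}
\item $\mass(B)$ is the sum of the variables of currently active leases with site in $B$.
\item $\hat f_\ell$ is the smallest power of two that is at least $f_\ell$, and $\hat f_\ell=0$ if $f_\ell=0$.
\item $a_j=\min_{\ell\in\Ls_j}\max\{f_\ell,\dist(p_j,v_\ell)\}$. A client with $a_j=0$ is served for free and deleted from the input, so we assume $a_j>0$.
\item $\last_j(r,c)$ is the lease whose window ends last among those of $\Ls_j$ with site in $B(p_j,r)$ and price at most $c$. If there is none, the instruction that uses it is skipped.
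\item A \emph{moment} is the start of the run or the end of an iteration of the while loop. Given a ball $B$, take the latest moment so far at which $\mass(B)\leq10$. The \emph{memory} $w(B,c)$ is the part of $\mass(B)$ that belonged to class $c$ at that moment. In particular $\sum_c w(B,c)\leq10$.
\end{itemize}
An iteration of the while loop is called an \emph{update}, and the value of $\delta$ at its start is its \emph{step}.

\begin{algorithm}[h]
\caption{\textsc{PDLA for Facility Leasing.}}
\label{alg:frac}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $x\leftarrow0$, $y\leftarrow0$
\FORALL{clients $j$ in order of arrival}
\STATE $\mu\leftarrow$ smallest power of two with $\mu\geq2$ and $2^{\mu^2}\geq j$; \quad $L\leftarrow\mu^2$
\STATE $\delta\leftarrow\delta_j$, the largest power of two that is at most $a_j/j^2$
\STATE $u_j(\ell)\leftarrow\frac{1}{2|\Ls_j|}+\frac{\one\{\ell\in\A_j\}}{2|\A_j|}$ for $\ell\in\Ls_j$
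\WHILE{$\mass(B(p_j,5\delta))<1$}
\STATE {\small\textit{/* Self-made prediction}}
\STATE $r\leftarrow$ largest integer power of $\mu$ that is at most $\delta$
\STATE $\pi(c)\leftarrow\frac1L+\sum_{a=1}^{L}3^{-a}\,w\big(B(p_j,3\mu^ar),c\big)$ for $c=2\delta,4\delta,\dots,2^L\delta$
\STATE {\small\textit{/* Primal Update}}
\STATE (U1) multiply $x_{\ell,c}$ by $1+\delta/c$, for all $\ell\in\Ls_j$ with $v_\ell\in B(p_j,5\delta)$ and all $c>\delta$
\STATE (U2) add $1$ to $x_{\last_j(\delta,\delta),\,\delta}$
\STATE (U3) add $(\delta/c)\,\pi(c)$ to $x_{\last_j(r,c),\,c}$, for $c=2\delta,4\delta,\dots,2^L\delta$
\STATE (U4) add $(\delta/\hat f_\ell)\,u_j(\ell)$ to $x_{\ell,\hat f_\ell}$, for all $\ell\in\Ls_j$ with $v_\ell\in B(p_j,\delta)$ and $\hat f_\ell>\delta$
\STATE {\small\textit{/* Dual Update}}
\STATE $y_j\leftarrow y_j+\delta$; \quad $\delta\leftarrow2\delta$
\ENDWHILE
\STATE $\rho_j\leftarrow5\delta$
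\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Intuition.} Among nearby leases of similar price, the one that ends last is the best. So the algorithm only has to learn a price class, out of $L\approx\log n$ candidates. Starting from the uniform weight $1/L$, learning the class of an optimal lease costs about $\log L$ times its price. However, the clients of that lease may close in on its site through $h\approx\log n/\log\log n$ distance scales, and mass placed at one scale is too far away to be useful at the next. Learning afresh each time would give a ratio of $h\log L$.

The old mass is in the wrong place, but it still tells us which class was useful. Step (U3) uses this information as a PDLA prediction. Moving to a finer scale then loses only a factor $3$ in weight, and the ratio becomes $O(h+\log L)$. The prediction will often be wrong, because a large ball contains many unrelated clients. This is harmless since its total weight is bounded, which is why the memory of a ball is frozen while its mass exceeds $10$.

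\begin{thm}[PDLA for facility leasing]
\label{thm:frac}
Algorithm~\ref{alg:frac} ends round $j$ with $\mass(B(p_j,\rho_j))\geq1$, and
\[
\cost(x)+\sum_j\rho_j\leq\min\Big\{O(\log2q)\cdot S(\A,\I),\ O\Big(\min\Big\{\frac{\log n}{\log\log n},\log2d\Big\}\Big)\cdot\OPT(\I)\Big\}.
\]
\end{thm}
\begin{proof}[Proof sketch.]
An update with step $\delta$ raises the primal cost by at most $9\delta$ and the dual by $\delta$, so it suffices to bound $\sum_jy_j$. The bounds in $q$ and $d$ follow by charging updates to the leases that grow in (U4). For the bound in $n$, fix a dual constraint. We take a weighted sum, over all scales, of the remembered mass that could replace its lease. This one potential grows exponentially with the dual load, in whatever order the scales are visited. It starts at $3^{-h}/L$ and never exceeds $16$. The full proof is in Appendix~\ref{app:frac}.
\end{proof}

\section{Rounding with expiring leases}
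\label{sec:round}

\paragraph{Tokens.} When a variable $x_{\ell,c}$ grows by $\Delta$ in some round, we draw an independent Poisson process of intensity $\Delta$ on $(0,\infty)$. Each of its points is a \emph{token} with lease $\ell$, site $v_\ell$ and class $c$, and the position of the point is its \emph{label}. The token is \emph{live} from this round until $\ell$ expires. For $s\geq1$, an $s$-\emph{token} is a token with label at most $16^s$. Put $\theta_s=16^s-8^s$.

In the rounding, a \emph{ball} is a pair $(v,r)$ with $v\in V$ and $r\in\{\dist(v,v'):v'\in V\}$. It contains the tokens with site in $B(v,r)$. A ball is $s$-\emph{rich} if it contains at least $\theta_s$ live $s$-tokens.

\paragraph{Anchors.} Fix $s\geq2$ and a class $c$, and consider only the $s$-tokens of class at least $c$. A ball is \emph{full} if it contains at least $\theta_s$ such live tokens, one of which has class exactly $c$. We mark some full balls as $(s,c)$-\emph{anchors}. An anchor is \emph{intact} until one of the tokens under consideration appears or expires inside it. A ball that is marked again later counts as a new anchor. An anchor $(v',r')$ \emph{serves} a ball $(v,r)$ if $\dist(v,v')+r'\leq14r$. In every round, after the tokens are created, we apply the following rule for as long as possible, breaking ties by a fixed order on balls.

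\begin{quote}
\textbf{Anchor rule.} Take a full ball $(v,r)$ that no intact anchor serves. While there is a full ball $(v',r')$ with $r'<r/2$ and $\dist(v,v')\leq3r$, replace $(v,r)$ by $(v',r')$. Mark the last ball as an anchor.
\end{quote}

If the rule starts from $(v,r)$, the new anchor has radius at most $r$ and its centre is within $3r(1+\frac12+\cdots)=6r$ of $v$. It therefore serves $(v,r)$, and the process ends with every full ball served. Each new anchor names one of its live $s$-tokens of class $c$ as its \emph{leader}. The anchor is \emph{good} if at least $\theta_{s-1}$ of its live $s$-tokens of class at least $c$ are $(s-1)$-tokens, and \emph{bad} otherwise. Anchors cost nothing by themselves. The tokens and anchors for a given $s$ can be generated when first needed, by replaying the past rounds.

\begin{algorithm}[h]
\caption{\textsc{Rounding for client $j$.}}
\label{alg:round}
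\begin{algorithmic}
\STATE $v\leftarrow$ a site in $B(p_j,\rho_j)$; \quad $r\leftarrow$ largest distance from $v$ to a site in $B(p_j,\rho_j)$
\STATE $s\leftarrow$ smallest $s\geq1$ such that $(v,r)$ is $s$-rich
\WHILE{$s\geq2$}
\STATE $c\leftarrow$ smallest class of a live $s$-token in $(v,r)$
\STATE $Q\leftarrow$ an intact $(s,c)$-anchor that serves $(v,r)$
\IF{$Q$ is bad}
\STATE connect $j$ to the lease of the leader of $Q$, buying it if needed, and \textbf{stop}
\ENDIF
\STATE $(v,r)\leftarrow Q$; \quad $s\leftarrow s-1$
\ENDWHILE
\STATE connect $j$ to the lease of a live $1$-token in $(v,r)$, buying it if needed
\end{algorithmic}
\end{algorithm}

\begin{thm}[Online rounding]
\label{thm:round}
Suppose that a deterministic online algorithm raises only variables of active leases, never lowers a variable, and ends each round $j$ with $\mass(B(p_j,\rho_j))\geq1$. Then Algorithm~\ref{alg:round} serves every client almost surely, at expected total cost $O(\cost(x))+7\sum_j\rho_j$.
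\end{thm}
\begin{proof}[Proof sketch.]
The number of $(s,c)$-anchors ever created is at most $8$ times the number of $s$-tokens of class at least $c$. Buying the leaders of all anchors with a given $s$ would thus cost $O(16^s\cost(x))$ in expectation. We only pay for bad anchors, and the probability of being bad is doubly exponentially small in $s$. A client that starts at $s$ travels $O(14^s\rho_j)$, and large starting values are similarly unlikely. See Appendix~\ref{app:round}.
\end{proof}

Theorems~\ref{thm:frac} and~\ref{thm:round} together give the main result. Appendix~\ref{app:opt} explains why its bounds in $q$, $n$ and $d$ cannot be improved.

\begin{thm}[Randomized facility leasing]
\label{thm:main}
There is a randomized online algorithm for facility leasing that is $O(\log2q)$-consistent and $O(\min\{\log n/\log\log n,\ \log2d\})$-robust. For $m$ sites and $K$ durations this holds with $d=mK$.
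\end{thm}

For example, consider the Bahncard problem of \cite{BMS20} with $K$ kinds of cards, each with its own price, duration and reduced fare $\beta_k$. Put every trip at the origin of the line, card $k$ at the point $\beta_k$, and a free permanent lease at the point $1$. Then $d=K+1$, and the ratio is $O(\log2K)$.

\section{The sum-radii clustering problem}
\label{sec:radii}

In online sum-radii clustering, points $p_1,\dots,p_n$ of a metric space arrive one at a time. Each must lie in an open cluster by the end of its round. A cluster is a ball whose centre and radius $r$ are fixed when it is opened, and it costs $1+r$ after scaling the opening cost to $1$. Fotakis and Koutris \cite{FK14} proved that the deterministic ratio is $\Theta(\log n)$ and that the randomized ratio is $\Omega(\log\log n)$. They also gave an $O(\log\log n)$-competitive fractional algorithm. What was missing is a constant-loss rounding for general metrics.

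A prediction gives each point a radius $\hat r_j$. We let $S(\A,\I)$ be the least cost of a clustering that assigns every $p_j$ to a cluster of radius $\hat r_j$. When there is no prediction, set $\hat r_j=0$.

\paragraph{PDLA for sum-radii clustering.} The fractional part is a PDLA variant of the algorithm in \cite{FK14}. For $k\geq0$, the variable $x_{i,k}$ stands for the ball $B(p_i,2^k)$, and in this section its \emph{class} is $k$. Let $\cost(x)=\sum_{i,k}2^kx_{i,k}$, and let $\kappa(r)$ be the least $k\geq0$ with $2^k\geq2r$. All variables start at $0$. Suppose that $p_j$ arrives and the variables whose balls contain it sum to less than $1$. We then multiply each of these variables $x_{i,k}$ by $1+2^{-k}$, and set $y_j=1$, $x_{j,0}=1$, and
\[
x_{j,k}=2^{-k}\pi_j(k)\quad\text{for }k\geq1,\qquad\text{where}\quad\pi_j(k)=\frac{\one\{k\leq j\}}{k(k+1)}+\one\{k=\kappa(\hat r_j)\}.
\]

\paragraph{Rounding.} A cluster pays for its farthest point, so a bound on the expected distance is no longer enough. We arrange instead that the class increases at each move from one anchor to the next.

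Tokens are drawn as in Section~\ref{sec:round}, and now never expire. Let $m_k(j)$ be the sum, at the end of round $j$, of the class $k$ variables whose balls contain $p_j$. Put $R_k(j)=1-\sum_{k'>k}m_{k'}(j)$. If $R_k(j)>0$, the \emph{stage} of $k$ at $j$ is the integer $s\geq1$ with $2^{-s}<R_k(j)\leq2^{1-s}$. Such a class is \emph{usable} at $j$ if one of the following holds.
\begin{enumerate}
\item It is \emph{heavy}, meaning $m_k(j)\geq R_k(j)/4$.
\item The ball of some class $k$ $s$-token created in rounds $1,\dots,j$ contains $p_j$.
\end{enumerate}
Point $j$ becomes an $(s,k)$-\emph{anchor} if $k$ is usable at $j$ with stage $s$, and no earlier $(s,k)$-anchor is within distance $2^{k+1}$ of $p_j$. The anchor is \emph{final} if no class larger than $k$ is usable at $j$. Each final anchor opens the cluster $B(p_j,2^{k+2})$.

\begin{thm}[PDLA for sum-radii clustering]
\label{thm:radii}
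In any metric space, this algorithm covers each point in its round, and its expected cost is at most $\min\{O(1)\cdot S(\A,\I),\ O(\log\log n)\cdot\OPT(\I)\}$.
\end{thm}
\begin{proof}[Proof sketch.]
From any point, a chain of anchors of increasing classes leads to a final anchor, and the distances along the chain add up geometrically. Being an $(s,k)$-anchor depends only on tokens of class $k$, while being final depends only on larger classes. The probability of being final is doubly exponentially small in $s$, so the rounding loses a constant factor. See Appendix~\ref{app:radii}.
\end{proof}

\section{Future Directions}

Self-made predictions let one distance scale reuse what another has learned, which turned a product of two losses into a sum. A similar product appears in the $O(\log K\log N)$ randomized bound for Steiner leasing on $N$-vertex graphs \cite{Mey05}. We do not know whether it can be replaced by a sum, since our rounding handles balls and not paths. The constant in Theorem~\ref{thm:round} is large, and a practical version would need a much smaller one. It would also be useful to know how much robustness must be given up to bring the consistency close to $1$.

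\appendix

\section{Missing proofs for facility leasing}
\label{app:frac}

We begin with the primal side.

\begin{lem}
\label{lem:update}
An update of client $j$ with step $\delta$ raises $\cost(x)$ by at most $9\delta$, and leaves $\mass(B(p_j,5\delta))\leq10$.
\end{lem}
\begin{proof}
The mass of the ball is below $1$ before the update, so (U1) costs at most $\delta$. Each of (U2) and (U4) costs at most $\delta$. Since $\sum_c\pi(c)\leq1+10\sum_{a\geq1}3^{-a}=6$, (U3) costs at most $6\delta$. Every variable that changes has class at least $\delta$, so the mass grows by at most $9$.
\end{proof}

For the next four lemmas, fix a lease $\ell^*$ and any set $J$ of clients $j$ with $\ell^*\in\Ls_j$. Write $v=v_{\ell^*}$, $C=\hat f_{\ell^*}\leq2f_{\ell^*}$, $D_j=\dist(p_j,v)$ and $D=\sum_{j\in J}D_j$. We bound $\sum_{j\in J}y_j$, which is the sum of the steps of all updates of clients in $J$. A \emph{proxy} is a variable $x_{\ell,C}$ such that the window of $\ell$ ends no earlier than that of $\ell^*$. We use two facts.
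\begin{enumerate}
\item[(P1)] A proxy becomes positive while its lease is active. The lease then stays active until all of $J$ has been processed, and the value of the proxy never decreases.
\item[(P2)] If $j\in J$, $D_j\leq r$ and $c\geq C$, then $\ell^*$ is a candidate for $\last_j(r,c)$. So this lease exists, and for $c=C$ its class $C$ variable is a proxy.
\end{enumerate}
An update of $j\in J$ is \emph{large} if its step is at least $\max\{C,D_j\}$.

\begin{lem}
\label{lem:large}
A large update is the last update of its client. The steps of all large updates sum to at most $C+2D$.
\end{lem}
\begin{proof}
In a large update, (P2) shows that (U2) puts a unit of mass in $B(p_j,\delta)$, so the loop ends. The steps of $j$ double, starting from $\delta_j\leq a_j\leq\max\{C,D_j\}$. Hence a large update of $j$ has step less than $2D_j$ if $D_j>C$, and step exactly $C$ if $D_j\leq C$.

The second case occurs at most once. Indeed, it leaves a proxy of value at least $1$ within distance $2C$ of $v$. By (P1), every later $j'\in J$ with $D_{j'}\leq C$ finds $\mass(B(p_{j'},5C))\geq1$ and makes no update with step $C$.
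\end{proof}

Taking $J=\{j\}$ and any $\ell^*\in\Ls_j$ shows that the while loop always terminates. We next charge updates to a lease that receives weight in (U4).

\begin{lem}[Consistency]
\label{lem:cons}
If $u_j(\ell^*)\geq\varepsilon$ for all $j\in J$, where $0<\varepsilon\leq1$, then $\sum_{j\in J}y_j\leq(1+\log(11/\varepsilon))\,C+4D$.
\end{lem}
\begin{proof}
The steps of $j$ that are below $D_j$ sum to at most $2D_j$, and Lemma~\ref{lem:large} covers the large updates. Any other update has $D_j\leq\delta<C$. Put $\eta=\delta/C$. Then (U1) and (U4) raise $x_{\ell^*,C}$ to at least $(1+\eta)x_{\ell^*,C}+\eta\varepsilon$. So $x_{\ell^*,C}+\varepsilon$ is multiplied by at least $1+\eta\geq2^\eta$. This quantity starts at $\varepsilon$, and by Lemma~\ref{lem:update} it is at most $11$ right after any such update. The values $\eta$ therefore sum to at most $\log(11/\varepsilon)$.
\end{proof}

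We now come to the self-made prediction. An \emph{epoch} is a maximal set of clients with the same value of $\mu$. It has at most $2^L$ clients. Put $h=\lceil L/\log\mu\rceil$. Since $L=\mu^2$ and $\mu\geq2$ is a power of two, we have $\max\{4,\log L\}\leq h\leq L$. An update of $j\in J$ is \emph{medium} if its step satisfies $\delta\geq\mu D_j$ and $2^{-L}C\leq\delta<C$.

\begin{lem}
\label{lem:medium}
The steps of the medium updates of one epoch sum to at most $4hC$.
\end{lem}
\begin{proof}
We may assume $C>0$, and we only consider medium updates of the given epoch. The \emph{level} of a step $\delta$ is the integer $i$ with $\mu^i\leq\delta<\mu^{i+1}$, so that the algorithm uses $r=\mu^i$. Let $H$ be the set of levels of the powers of two in $[2^{-L}C,C)$, and let $i_0=\min H$. Then $i-i_0\leq h$ for all $i\in H$. A medium update of $j$ at level $i$ has
\begin{equation}
\label{eq:near}
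D_j\leq\delta/\mu<\mu^i\leq\delta.
\end{equation}

For $i\in H$, let $M_i$ be the moment that ends the most recent medium update of level at least $i$. Let $N_i$ be the total value of the proxies with site in $B(v,2\mu^i)$ at moment $M_i$. If there has been no such update, $N_i=0$. By \eqref{eq:near}, the ball $B(p_j,5\delta)$ of that update contains $B(v,4\mu^i)$. Lemma~\ref{lem:update} then gives
\begin{equation}
\label{eq:light}
N_i\leq\mass(B(v,4\mu^i))\leq10\qquad\text{at moment }M_i.
\end{equation}
Define the potential
\[
\Psi=\frac{3^{-h}}{L}+\sum_{i\in H}3^{-(i-i_0)}N_i.
\]
It starts at $3^{-h}/L$ and changes only in medium updates. By \eqref{eq:light}, it never exceeds $16$.

Consider a medium update of $j$ with step $\delta$ and level $i$, and put $\eta=\delta/C$. Below, $N_g$ and $M_g$ refer to the state before this update, and $N'_g$ to the state after it.

We first bound the prediction. Let $g\in H$ with $g>i$ and $N_g>0$. By \eqref{eq:near},
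\[
B(v,2\mu^g)\subseteq B(p_j,3\mu^g)\subseteq B(v,4\mu^g).
\]
By \eqref{eq:light}, the middle ball had mass at most $10$ at $M_g$. Its memory is therefore taken at $M_g$ or later, and (P1) gives $w(B(p_j,3\mu^g),C)\geq N_g$. Since $2\delta\leq C\leq2^L\delta$, the value $\pi(C)$ is defined. Since $g-i\leq h\leq L$ for every such $g$, we get
\begin{equation}
\label{eq:pi}
\pi(C)\geq\frac1L+\sum_{g\in H,\ g>i}3^{-(g-i)}N_g.
\end{equation}

Now let $g\in H$ with $g\leq i$. Just before the update, the proxies in $B(v,2\mu^g)$ have total value at least $N_g$. They lie in $B(p_j,3\delta)$, so by (P1), (U1) multiplies this total by $1+\eta$. Hence $N'_g\geq(1+\eta)N_g$. Moreover, by (P2) and \eqref{eq:near}, (U3) adds $\eta\pi(C)$ to a proxy in $B(p_j,\mu^i)\subseteq B(v,2\mu^i)$. Hence $N'_i\geq(1+\eta)N_i+\eta\pi(C)$. For $g>i$ we have $N'_g=N_g$. Using \eqref{eq:pi} and $i-i_0\leq h$, the potential grows by at least
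\[
\eta\sum_{g\in H,\ g\leq i}3^{-(g-i_0)}N_g+\eta\,3^{-(i-i_0)}\Big(\frac1L+\sum_{g\in H,\ g>i}3^{-(g-i)}N_g\Big)\geq\eta\Psi.
\]
So $\Psi$ is multiplied by at least $1+\eta\geq2^\eta$. The values $\eta$ sum to at most $\log(16\cdot3^hL)\leq4+2h+\log L\leq4h$.
\end{proof}

\begin{lem}[Robustness]
\label{lem:rob}
We have $\sum_{j\in J}y_j\leq O(\log n/\log\log n)\,f_{\ell^*}+O(\sqrt{\log n})\,D$. Consequently $y/R$ is dual feasible for some $R=O(\log n/\log\log n)$.
\end{lem}
\begin{proof}
Let $\mu_n$ be the value of $\mu$ for the last client, so that $\log n\leq\mu_n^2\leq4\log n$. An update of $j\in J$ that is neither large nor medium has $\delta<\mu D_j$ or $\delta<2^{-L}C$. Steps of the first kind sum to at most $2\mu_nD$. Steps of the second kind sum to at most $2^{-L}C$ per client, and so to at most $C$ per epoch. With Lemmas~\ref{lem:large} and~\ref{lem:medium}, and writing $\mu=2^b$,
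\[
\sum_{j\in J}y_j\leq(2+2\mu_n)D+C+C\sum_{b=1}^{\log\mu_n}\big(1+4\lceil4^b/b\rceil\big).
\]
The terms $4^b/b$ at least double when $b$ grows by one, so the last sum is $O(\mu_n^2/\log\mu_n)$. This proves the first claim. In particular $\sum_{j\in J}(y_j/R-D_j)\leq f_{\ell^*}$ for a suitable $R$ that does not depend on $\ell^*$ or $J$. Choosing for $J$ the clients with $\ell^*\in\Ls_j$ and $y_j/R>D_j$ gives the dual constraint of $\ell^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
The mass condition is the exit condition of the loop. Since the steps double, $\rho_j=5(y_j+\delta_j)$. Since $a_j\leq\OPT(\I)$, we have $\sum_j\delta_j\leq2\OPT(\I)$. Lemma~\ref{lem:update} now gives
\[
\cost(x)+\sum_j\rho_j\leq14\sum_jy_j+10\OPT(\I).
\]
Lemma~\ref{lem:rob} and weak duality bound $\sum_jy_j$ by $O(\log n/\log\log n)\cdot\OPT(\I)$. Next, apply Lemma~\ref{lem:cons} with $\varepsilon=1/(2d)$ to each lease of an optimal solution and the clients connected to it. Summing gives $\sum_jy_j\leq O(\log2d)\cdot\OPT(\I)$. The same argument with $\varepsilon=1/(2q)$, for the solution that defines $S(\A,\I)$, gives $\sum_jy_j\leq O(\log2q)\cdot S(\A,\I)$. Finally, $\OPT(\I)\leq S(\A,\I)$.
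\end{proof}

\section{Missing proofs for the rounding}
\label{app:round}

The input is fixed and the fractional algorithm is deterministic, so the tokens are the only source of randomness. Theorem~\ref{thm:round} follows from the next two lemmas.

\begin{lem}[Connection cost]
Almost surely, Algorithm~\ref{alg:round} connects $j$ to an active lease. The expected distance is at most $7\rho_j$.
\end{lem}
\begin{proof}
The first ball has radius at most $2\rho_j$ and contains every site of $B(p_j,\rho_j)$. Its number of live $s$-tokens is therefore Poisson with mean at least $16^s$. Let $\sigma$ be the starting value of $s$. By the tail bound \eqref{eq:chernoff} in Appendix~\ref{app:tech}, applied with mean $16^s$ and deviation $8^s$,
\[
\Pr[\sigma>s]\leq e^{-4^s/2}.
\]
So $\sigma$ is almost surely finite.

The loop keeps the current ball $s$-rich. Indeed, an $s$-rich ball is full for $(s,c)$ when $c$ is the smallest class of its live $s$-tokens, so the anchor $Q$ exists. As $Q$ is intact, its leader is live, and if $Q$ is good then it is $(s-1)$-rich. Since $\theta_1>0$, the last line can also be carried out.

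We claim that from a ball $(v,r)$ with value $s$, the algorithm ends at a site within $14^{s-1}r$ of $v$. This is clear for $s=1$. For $s\geq2$ and $Q=(v',r')$, the final site is within $14^{s-2}r'$ of $v'$, directly if $Q$ is bad and by induction if it is good. The claim follows from
\[
\dist(v,v')+14^{s-2}r'\leq14^{s-2}\big(\dist(v,v')+r'\big)\leq14^{s-1}r.
\]
The connection cost is thus at most $\rho_j+2\rho_j14^{\sigma-1}$. To finish, note that $\E[14^{\sigma-1}]\leq1+\sum_{s\geq1}14^se^{-4^s/2}<3$.
\end{proof}

\begin{lem}[Leasing cost]
The expected price of all leases bought is $O(\cost(x))$.
\end{lem}
\begin{proof}
Let $W_s$ be the sum of the classes of all $s$-tokens of the run, so $\E[W_s]=16^s\cost(x)$. The leases bought in the last line of Algorithm~\ref{alg:round} cost at most $W_1$ in total. Every other purchase is the lease of the leader of a bad $(s,c)$-anchor, and costs at most $c$.

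Fix $s\geq2$, and condition on the number of $s$-tokens created by each variable in each round. These numbers determine all $(s,c)$-anchors, for every $c$. Under the conditioning, each $s$-token is an $(s-1)$-token independently with probability $1/16$. An anchor has at least $\theta_s$ tokens, and $\theta_s/16=\theta_{s-1}+8^{s-1}/2\leq16^{s-1}$. By \eqref{eq:chernoff}, the anchor is bad with probability at most
\[
\exp\Big(-\frac{(8^{s-1}/2)^2}{2\cdot16^{s-1}}\Big)=e^{-4^s/32}.
\]
By Lemma~\ref{lem:anchors}, and because classes are powers of two,
\[
\sum_cc\cdot\#\{(s,c)\text{-anchors}\}\leq8\sum_cc\cdot\#\{s\text{-tokens of class at least }c\}\leq16W_s.
\]
The expected price is therefore at most $\big(16+\sum_{s\geq2}16^{s+1}e^{-4^s/32}\big)\cost(x)$, and the series converges.
\end{proof}

\section{Missing proofs for sum-radii clustering}
\label{app:radii}

We bound the fractional cost, check feasibility, and then bound the loss of the rounding. The three lemmas together prove Theorem~\ref{thm:radii}.

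\begin{lem}
We have $\cost(x)\leq\min\{O(1)\cdot S(\A,\I),\ O(\log\log n)\cdot\OPT(\I)\}$.
\end{lem}
\begin{proof}
In an update, the multiplications cost less than $1$, the variable $x_{j,0}$ costs $1$, and the other new variables cost $\sum_k\pi_j(k)\leq2$. So $\cost(x)\leq4\sum_jy_j$.

Let $J$ be the points assigned to a cluster of radius $r$ in some solution, and let $k=\kappa(r)$. Then $2^k\leq4(1+r)$, and for each $i\in J$ the ball $B(p_i,2^k)$ contains all points of $J$. If $k=0$, at most one point of $J$ makes an update.

Let $k\geq1$ and $Z=\sum_{i\in J}x_{i,k}$. Before any update by a point of $J$ we have $Z<1$. Fix $\varepsilon\in(0,1]$. An update by $j\in J$ with $\pi_j(k)\geq\varepsilon$ multiplies $Z+\varepsilon$ by at least $1+2^{-k}\geq2^{2^{-k}}$. Hence there are at most $1+2^k\log(2/\varepsilon)$ such updates.

For a cluster of the solution that defines $S(\A,\I)$, we can take $\varepsilon=1$ and get $\sum_{j\in J}y_j=O(2^k)$. For an optimal cluster, take $\varepsilon=1/(k(k+1))$. This covers every $j\geq k$, so $\sum_{j\in J}y_j\leq k+2^k\log(2k(k+1))$. If $k\leq\log n$, this is $O(2^k\log\log n)$. If $k>\log n$, we use $\sum_{j\in J}y_j\leq n<2^k$ instead. Summing over the clusters proves both bounds.
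\end{proof}

\begin{lem}
At the end of round $j$, the point $p_j$ lies in an open cluster.
\end{lem}
\begin{proof}
We have $\sum_km_k(j)\geq1$, and $R_k(j)=1$ for all large $k$. The least $k\geq0$ with $R_k(j)>0$ therefore has $m_k(j)\geq R_k(j)$. It is heavy, and so usable. Call it $k_1$.

By the definition of anchors, some anchor of class $k_1$, possibly $j$ itself, is within $2^{k_1+1}$ of $p_j$. If this anchor is not final, a class $k_2>k_1$ is usable at it. It is then within $2^{k_2+1}$ of an anchor of class $k_2$ that arrived no later, and so on. A usable class has a positive variable, and only finitely many variables are positive. The chain thus ends at a final anchor, of some class $k$. Its distance from $p_j$ is at most $\sum_{k'\leq k}2^{k'+1}<2^{k+2}$.
\end{proof}

\begin{lem}
The expected cost of the open clusters is $O(\cost(x))$.
\end{lem}
\begin{proof}
Fix $s$ and $k$, and let $X_k=\sum_ix_{i,k}$ at the end of the run. Two $(s,k)$-anchors are more than $2^{k+1}$ apart, so no ball of class $k$ contains both. Each anchor lies in the ball of a class $k$ $s$-token, or in class $k$ balls of total value more than $2^{-s-2}$. The expected number of $(s,k)$-anchors is therefore at most $(16^s+2^{s+2})X_k\leq2\cdot16^sX_k$.

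Stages and heaviness are deterministic. Fix $j$ such that $k$ has stage $s$ at $j$. Whether $j$ is an $(s,k)$-anchor depends only on the tokens of class $k$. The event $F$ that no larger class is usable at $j$ depends only on the tokens of larger classes. So the two events are independent.

We claim that $\Pr[F]\leq e^{-8^s/16}$ for $s\geq2$. If some class larger than $k$ is heavy at $j$, then $F$ is impossible. Otherwise, scan the classes downwards to $k$, starting from one with $R_{k'}(j)=1$. At each step $R_{k'-1}(j)=R_{k'}(j)-m_{k'}(j)>\frac34R_{k'}(j)$. So the first value of the scan that is at most $2^{2-s}$ is at least $3\cdot2^{-s}$. The last value is $R_k(j)\leq2\cdot2^{-s}$. Hence the classes $k'$ of stage $s-1$, all of which exceed $k$, have $\sum_{k'}m_{k'}(j)\geq2^{-s}$. The event $F$ requires that this mass produces no $(s-1)$-token. This has probability at most $\exp(-16^{s-1}2^{-s})=e^{-8^s/16}$, as claimed.

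A final anchor of class $k$ pays $1+2^{k+2}\leq5\cdot2^k$. The expected total is at most
\[
\sum_k10\cdot2^kX_k\Big(16+\sum_{s\geq2}16^se^{-8^s/16}\Big)=O(\cost(x)).\qedhere
\]
\end{proof}

\section{Optimality bounds}
\label{app:opt}

Optimality follows from three published lower bounds for randomized algorithms against an oblivious adversary.
\begin{enumerate}
\item Online facility location with $n$ clients has ratio $\Omega(\log n/\log\log n)$, even on a finite tree metric with uniform opening costs \cite{Fot08}. This is facility leasing with one permanent lease at every point.
\item The parking permit problem with $K$ durations has ratio $\Omega(\log K)$ \cite{Mey05}. This is facility leasing with one site and all clients at that site. The reduction of Section~\ref{sec:frac} gives $d=K$, so the ratio as a function of $d$ is $\Omega(\log d)$. Taking $\A_j=\Ls_j$ gives $q=K$ and $S(\A,\I)=\OPT(\I)$, so the consistency as a function of $q$ is $\Omega(\log q)$.
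\item Online sum-radii clustering with $n$ points has ratio $\Omega(\log\log n)$, even on tree metrics \cite{FK14}.
\end{enumerate}
With Theorems~\ref{thm:main} and~\ref{thm:radii}, the randomized competitive ratio is $\Theta(\log n/\log\log n)$ for facility leasing and $\Theta(\log\log n)$ for sum-radii clustering.

\section{Technical lemmas}
\label{app:tech}

We have used two standard inequalities. First, $1+\eta\geq2^\eta$ for $\eta\in[0,1]$. Second, if $Z$ is a binomial or Poisson variable with mean $M>0$, then for $a\geq0$,
\begin{equation}
\label{eq:chernoff}
\Pr[Z\leq M-a]\leq e^{-a^2/(2M)}.
\end{equation}
It remains to count the anchors of Section~\ref{sec:round}. The following bound is deterministic.

\begin{lem}
\label{lem:anchors}
Fix $s\geq2$ and a class $c$. If the run creates $N$ $s$-tokens of class at least $c$, then it creates at most $8N$ $(s,c)$-anchors.
\end{lem}
\begin{proof}
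An \emph{event} is the appearance or expiry of one of these $N$ tokens, and is located at the token's site. Let all remaining tokens expire after the last round, so that there are $2N$ events. Order the events in time, breaking ties arbitrarily. The events of a round precede the anchors created in that round. A ball can become full only through an event inside it.

Each anchor $Q=(z,\rho)$ distributes one unit of charge as follows. For $\tau\in[1,2]$, let $e(Q,\tau)$ be the first event after the creation of $Q$ that lies within distance $\tau\rho$ of $z$. This event exists, because $Q$ contains a token that later expires. The anchor charges each event $e$ the length of $\{\tau\in[1,2]:e(Q,\tau)=e\}$. It suffices to show that no event receives more than $4$.

Fix an event $e$ at a site $p$. Let $Q_1,\dots,Q_t$ be the anchors that charge it a positive amount, in order of creation, and write $Q_i=(z_i,\rho_i)$. Then $\dist(z_i,p)\leq2\rho_i$, and $Q_i$ stays intact from its creation until $e$.

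\emph{The radii decrease geometrically.} We show that $\rho_i>2\rho_{i+1}$. Let $(v,r)$ be the ball from which the anchor rule started when it created $Q_{i+1}$. Then $\rho_{i+1}\leq r$ and $\dist(v,z_{i+1})\leq6r$. If $\rho_i\leq2\rho_{i+1}$, then
\[
\dist(v,z_i)+\rho_i\leq6r+2\rho_{i+1}+2\rho_i+\rho_i\leq14r.
\]
So the intact anchor $Q_i$ already served $(v,r)$, which is a contradiction.

\emph{Larger anchors charge little.} Let $i<t$. Then $\rho_t<\rho_i/2$ and $\dist(z_i,z_t)\leq2\rho_i+2\rho_t\leq3\rho_i$. The anchor rule stopped at $Q_i$, so the ball $(z_t,\rho_t)$ was not full when $Q_i$ was created. It was full when $Q_t$ was created. Hence, after the creation of $Q_i$ and before $e$, there was an event at some site $p'\in B(z_t,\rho_t)$. Note that $\dist(p,p')\leq3\rho_t$. Now $e(Q_i,\tau)=e$ requires
\[
\dist(z_i,p)\leq\tau\rho_i<\dist(z_i,p')\leq\dist(z_i,p)+3\rho_t.
\]
So $Q_i$ charges $e$ at most $3\rho_t/\rho_i\leq3\cdot2^{-(t-i)}$. These charges sum to at most $3$, and $Q_t$ charges at most $1$.
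\end{proof}

\end{document}
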